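# Quasi-Equilibrium Problems with Non-Self Constraint Maps in the Weak Topology of a Reflexive Space. Necessary and Sufficient Conditions for the Existence of a Consistent Map $P$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel and Cotrina defined $P$-solutions of quasi-equilibrium problems by replacing the metric projection onto the feasible set $X$ with a set-valued map $P$. Their existence theorem needs $P$ to be upper semicontinuous with non-empty values, and their notion extends the classical one exactly when $P$ fixes the points of $X$. We determine when these requirements are compatible in the weak topology of a reflexive Banach space. A non-empty closed convex set $X$ admits such a map if, and only if, its lineality space $L$ is complemented and $X/L$ is separable and weakly locally compact. Thus no such map exists for the positive cones of $\ell_p$ and $L^p(0,1)$, $1<p<\infty$, or for an uncomplemented subspace of a reflexive space. The main tool is a rigidity theorem: at its points of weak continuity, any map between Banach spaces is locally dominated by finitely many linear operators, up to a bounded error. If weak continuity is required only on bounded sets, every separable closed convex subset of a reflexive space becomes admissible.

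**Keywords:** Quasi-equilibrium problems, non-self maps, $P$-solutions, weak topology, retractions, complemented subspaces.

**2020 Mathematics Subject Classification:** 49J53, 46B20, 54C15, 47J20.

## 1. Introduction

Let $X$ be a closed convex subset of a locally convex space $E$, let $f:E\times E\to\mathbb R$ be a bifunction and let $K:X\rightrightarrows E$ be a constraint map. The *quasi-equilibrium problem* (QEP) asks for

$$x\in X \text{ with } x\in K(x) \text{ and } f(x,y)\ge 0 \text{ for every } y\in K(x). \tag{1}$$

When $K(X)\not\subset X$, the map $K$ may have no fixed point. This led to the *projected solutions* of [3, 11], in which the equilibrium is sent back to $X$ by the metric projection. They have since been studied in normed spaces, see for instance [6, 8, 9].

Aussel and Cotrina [2] removed the norm from this theory by using an arbitrary map $P:E\rightrightarrows X$ in place of the projection. Their results in the convex case [2, Theorems 3.4, 4.1 and 5.2] are set in locally convex spaces and assume that $P$ is upper semicontinuous with non-empty values. To recover the solutions of (1) for self-maps, one also needs $P(x)=\{x\}$ on $X$. Whether a map with all these properties exists is not discussed in [2].

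In a metrizable space, Dugundji's theorem [12] always provides one, and Borges [7] extended this to stratifiable spaces. The natural non-metrizable setting for (1) is the weak topology of a reflexive Banach space, where relative compactness of $K(X)$ reduces to boundedness. In infinite dimension this topology is not stratifiable [14]. Two obstructions to retractions are classical:

- The ball of a non-separable Hilbert space is not a weak retract of a larger ball (Corson and Lindenstrauss [10], see also [4]).
- A reflexive subspace which is the range of a uniformly norm-continuous retraction is complemented (Lindenstrauss [17]).

We know of no earlier description of the closed convex sets which are weak retracts, even in $\ell_2$.

This work gives that description in every reflexive Banach space (Theorem 4.1). A suitable $P$ exists only when $X$ is the direct sum of a complemented subspace and a separable weakly locally compact set, and then $P$ can be taken single-valued and weakly continuous. Necessity assumes nothing about the values of $P$ beyond non-emptiness, and uses semicontinuity only at the points of $X$. In particular, we obtain Lindenstrauss's conclusion with no uniformity assumption. The theorem limits the possible choices of $P$. It does not assert that $P$-solutions fail to exist for less regular maps, and Theorem 5.5 gives a weaker hypothesis which covers all separable closed convex sets.

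Section 2 collects the tools, and Section 3 defines consistent maps. The characterization is proved in Section 4. Section 5 treats cones, obstacle sets, subspaces and games, and then the weaker hypothesis.

## 2. Notations and preliminaries

All vector spaces are real. The closed unit ball of a Banach space $E$ is $B_E$. For $h=(h_1,\dots,h_m)\in(E^*)^m$ we put

$$q_h(x):=\max_j|h_j(x)|,\qquad U(h):=\{x\in E:\ q_h(x)<1\}.$$

The sets $U(h)$ form a base of weak neighbourhoods of $0$. A set-valued map $P$ is *upper semicontinuous* (USC) *at* $x$ if every open set containing $P(x)$ contains $P(u)$ for all $u$ near $x$.

With a non-empty closed convex set $X\subset E$ we associate

- its *barrier cone* $b(X):=\{g\in E^*:\ \sup_X g<\infty\}$;
- its *lineality space* $L(X):=\{v\in E:\ X+\mathbb Rv=X\}$.

By separation, $L(X)=\bigcap_{g\in b(X)}\ker g$.

Let $E$ be reflexive and let $C\ni0$ be closed and convex. Then $C$ is weakly locally compact if, and only if, $C\cap U(h)$ is bounded for some $h$. In that case all the sets $\{x\in C:\ q_h(x)\le t\}$, $t\ge0$, are weakly compact, being contained in $(t+1)(C\cap U(h))$.

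**Theorem 2.1.** ([12]) *A continuous map from a closed subset of a metric space into a convex subset $C$ of a locally convex space has a continuous extension to the whole metric space with values in $C$.*

**Theorem 2.2.** ([19]) *A non-separable weakly compact subset of a Banach space contains uncountably many pairwise disjoint, non-empty, relatively weakly open sets.*

Throughout, *almost everywhere* (a.e.) means *outside a meagre set*. We use three standard facts, see [16].

- **(C1)** In any topological space, a property which holds a.e. on each member of a family of open sets holds a.e. on their union.
- **(C2)** A non-meagre Borel subset of a Polish space is residual in some non-empty open set. A Borel map between Polish spaces has a continuous restriction to a dense $G_\delta$ set.
- **(C3)** If $Z$ is Polish, $Y$ is compact metrizable and $W\subset Z\times Y$ is closed, then the projection of $W$ on $Z$ is closed, and $W$ contains the graph of a Borel map defined on this projection.

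The next lemma is a classical argument on spaces of operators of bounded rank (compare [1, 13]).

**Lemma 2.3.** *Let $\beta$ be a bilinear map between vector spaces. Assume that the ranks of the maps $\beta(a,\cdot)$ have a finite maximum, attained at $a_0$. If $\beta(a_0,b)=0$, then $\beta(a,b)$ lies in the range of $\beta(a_0,\cdot)$ for every $a$.*

**Proof.** Let $\beta(a_0,b_1),\dots,\beta(a_0,b_s)$ be a basis of that range, and suppose that $\beta(a,b)$ is outside it. For small $t\neq0$, the $s+1$ vectors $\beta(a_0+ta,b_i)$ and $\beta(a,b)=\beta(a_0+ta,b/t)$ are linearly independent. This contradicts maximality. $\square$

## 3. The concept of consistent map

Let $P:E\rightrightarrows X$. Following [2], a point $\hat x\in X$ is a *$P$-solution* of the QEP if there is $\hat z\in K(\hat x)$ such that $\hat x\in P(\hat z)$ and $f(\hat z,y)\ge0$ for all $y\in K(\hat x)$.

**Theorem 3.1.** ([2, Theorem 3.4]) *Let $X$ be a non-empty closed convex subset of a locally convex Hausdorff space $E$. A $P$-solution exists under the following assumptions:*

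1. *$f$ is pseudocontinuous (its sublevel and superlevel sets at attained values are closed) and is zero on the diagonal;*
2. *$f(z,\cdot)$ is quasiconvex for every $z\in E$;*
3. *$K$ is lower semicontinuous, with closed graph and non-empty closed convex values;*
4. *$\operatorname{co}K(X)$ is relatively compact;*
5. *$P$ is USC with non-empty compact convex values.*

In [2], assumption 2 is written for $z\in X$. We state it on $E$ because the proof there uses it outside $X$.

**Definition 3.2.** Let $X$ be a non-empty closed convex subset of a Banach space $E$. A map $P:E\rightrightarrows X$ is *consistent* if

- $P(z)\ne\emptyset$ for every $z\in E$;
- $P(x)=\{x\}$ for every $x\in X$;
- $P$ is weak-to-weak USC at every point of $X$.

These conditions can be read off the simplest problems. For $f=0$ and $K\equiv\{z\}$, assumptions 1–4 hold and the set of $P$-solutions is $P(z)$. The first condition says that these problems are solvable. The second says that their $P$-solutions are the classical ones when $z\in X$, and it implies the same for every problem with $K(X)\subset X$. The third says that the solution is stable when $z\in X$ is weakly perturbed.

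**Example 3.3.** The metric projection onto the unit ball of $\ell_2$ is not consistent. Indeed $e_1+e_n\to e_1$ weakly, while the projections converge weakly to $e_1/\sqrt2$. By Theorem 4.1, the ball does admit another map which is consistent. For the positive cone of $\ell_2$, no choice works. $\square$

## 4. Necessary and sufficient conditions for the existence of consistent maps

**Theorem 4.1.** *Let $X$ be a non-empty closed convex subset of a reflexive Banach space $E$, and let $L=L(X)$. The following are equivalent:*

(a) *$X$ admits a consistent map;*

(b) *some $P:E\rightrightarrows X$ satisfies assumption 5 of Theorem 3.1 for the weak topology, and $P(x)=\{x\}$ on $X$;*

(c) *there is a weak-to-weak continuous retraction of $E$ onto $X$;*

(d) *$L$ is complemented in $E$, and the image $X/L$ of $X$ in $E/L$ is separable and weakly locally compact.*

The difficult implication is (a)$\Rightarrow$(d). It rests on the following result, which needs neither reflexivity nor separability.

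**Theorem 4.2.** *Let $E,Y$ be Banach spaces and let $r:E\to Y$ be any map which is weak-to-weak continuous at $0$. Then there are $m\in\mathbb N$, $h\in(E^*)^m$ and bounded linear operators $T_1,\dots,T_m:Y^*\to E^*$ such that:*

(i) *at every $x\in U(h)$ where $r$ is weak-to-weak continuous,*
$$|g(r(x))|\le m\|g\|+\sum_{i=1}^m|(T_ig)(x)|\quad\text{for all } g\in Y^*;$$

(ii) *$T_1g=\dots=T_mg=0$ whenever $g$ is bounded above on $r(E)$.*

The idea is that each function $g\circ r$ essentially depends on countably many functionals. For generic choices of $g$, these families are independent modulo one fixed subspace $F$ of countable dimension. Since $g\circ r$ is linear in $g$, this forces it to be affine in the directions annihilated by $F$. We carry this out first for separable spaces.

### 4.1. The separable case

**Proposition 4.3.** *Let $E,Z$ be separable Banach spaces and let $r:E\to Z^*$ be a map. Assume that each function $r_g:=\langle r(\cdot),g\rangle$, $g\in Z$, is bounded on some weak neighbourhood of $0$. Then there are $m\in\mathbb N$, $h\in(mB_{E^*})^m$ and linear operators $T_1,\dots,T_m:Z\to E^*$ of norm at most $m$ such that:*

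(i) *$|r_g(x)|\le m\|g\|+\sum_i|(T_ig)(x)|$ for all $g\in Z$ and every $x\in U(h)$ at which $r$ is weak-to-weak\* continuous;*

(ii) *$T_ig=0$ for all $i$ whenever $r_g$ is bounded above on $E$.*

**Proof.** Balls of $E^*$ carry the weak\* topology, in which they are compact and metrizable. For any $R:E\rightrightarrows Z^*$, $x\in E$, $m\in\mathbb N$ and compact interval $I$, put

$$W_R(x,m,I):=\{(g,h)\in Z\times(mB_{E^*})^m:\ \langle y,g\rangle\in I\ \text{ for all } y\in R(x+U(h))\}.$$

This set is closed. Indeed, $(g,h)$ is outside it exactly when $q_h(u)<1$ and $\langle y,g\rangle\notin I$ for some $u\in E$ and $y\in R(x+u)$, and these are open conditions.

*Step 1. Reduction to a minimal USC map.*

The projections of the sets $W_r(0,m,[-m,m])$ are closed and cover $Z$. By Baire's theorem, one of them, of index $m_0$, contains an open ball. By (C3) and (C2), there is a selection $g\mapsto h(g)$ whose restriction to a dense $G_\delta$ subset $\Sigma$ of that ball is continuous. Fix $g_*\in\Sigma$ and put $h^*:=h(g_*)$.

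Let $x\in U(h^*)$. For some $\rho>0$, the set $\Sigma$ is residual in the open ball of centre $g_*$ and radius $2\rho$, and $x\in U(h(g'))$ for every $g'\in\Sigma$ in this ball. By Baire's theorem, each $g$ with $\|g\|\le\rho$ is a difference $g'-g''$ of two such elements. Thus $|r_g|\le2m_0$ on the weak neighbourhood $U(h(g'))\cap U(h(g''))$ of $x$. Hence, for a finite constant $c(x)$,

$$\limsup_{u\to x\text{ weakly}}|r_g(u)|\le c(x)\|g\|\quad\text{for all } g\in Z. \tag{2}$$

Taking $x=0$, we also see that every $r_g$ is bounded on some $U(h)$ with $h\in(E^*)^N$, where $N:=2m_0$ does not depend on $g$.

Let $\tilde r$ be equal to $r$ on $U(2h^*)$ and to $0$ elsewhere. Then $\tilde r$ satisfies (2) at every $x\in E$. The closure of its graph in $(E,\text{weak})\times[-\infty,\infty]^Z$ is the graph of a USC map with non-empty compact values. By (2), these values lie in $Z^*$. By Zorn's lemma, this map contains a minimal weak-to-weak\* USC map $Q:E\rightrightarrows Z^*$ with non-empty compact values. It has the following properties.

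- **(Q1)** $Q(x)=\{r(x)\}$ at every point of continuity of $r$ in $U(2h^*)$.
- **(Q2)** If $r_g\le1$ on $E$, then $g\le1$ on $Q(E)$.
- **(Q3)** Every $g\in Z$ is bounded on $Q(U(h))$ for some $h\in(E^*)^N$.
- **(Q4)** If $O$ is weakly open and $Q(O)$ meets a weak\* open set $W$, then $Q(O')\subset W$ for some non-empty weakly open $O'\subset O$.

Only (Q4) needs comment. If $Q(x)\not\subset W$ for all $x\in O$, replacing $Q(x)$ by $Q(x)\setminus W$ on $O$ contradicts minimality. So $Q(x)\subset W$ for some $x\in O$, and upper semicontinuity gives $O'$.

*Step 2. Passage to the completion.*

Let $\widehat E$ be the algebraic dual of $E^*$, with the topology of pointwise convergence. It is a product of real lines, hence a Baire space, and it contains $(E,\text{weak})$ as a dense subspace. We regard the elements of $E^*$ as continuous linear functions on $\widehat E$, and put $\widehat U(h):=\{p\in\widehat E:\ q_h(p)<1\}$. Annihilators of subspaces of $E^*$ are taken in $\widehat E$.

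For $g\in Z$, let $\Omega_g$ be the set of points $p\in\widehat E$ having neighbourhoods $O$ for which $g(Q(O\cap E))$ has arbitrarily small diameter. By (Q4), $\Omega_g$ is a dense $G_\delta$ set. On it we define the continuous function

$$\psi_g(p):=\lim_{x\to p,\ y\in Q(x)}\langle y,g\rangle .$$

Clearly $\psi_{ag+a'g'}=a\psi_g+a'\psi_{g'}$ a.e. Moreover, if $O\subset\widehat E$ is open and $\theta$ is continuous, then

$$\psi_g\le\theta\ \text{ a.e. on } O\quad\Longrightarrow\quad\langle y,g\rangle\le\theta(x)\ \text{ for all } x\in O\cap E,\ y\in Q(x). \tag{3}$$

Indeed, if $\langle y,g\rangle>a>\theta(x)$, then (Q4) gives a non-empty open subset of $O\cap\{\theta<a\}$ on which $\psi_g\ge a$ a.e.

We write $\Delta_v\psi(p):=\psi(p+v)-\psi(p)$. Translations preserve meagre sets, so the commuting operators $\Delta_v$ respect equality a.e.

*Step 3. There are Borel maps $\eta_1,\eta_2,\dots$ from $Z$ into balls of $E^*$ such that, with $H(g):=\operatorname{span}\{\eta_j(g):\ j\ge1\}$,*

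$$\Delta_v\psi_g=0\ \text{ a.e.}\quad\text{for all } g\in Z,\ v\in H(g)^\perp. \tag{4}$$

Fix a countable dense set $D\subset E$. Consider the countably many sets $W_Q(x,m,I)$ with $x\in D$ and $I$ having rational endpoints. For each one, choose a Borel selection by (C3), extended by $0$ outside its domain. Let $(\eta_j)$ list all the components of these selections.

Fix $g$ and $\varepsilon>0$. For each triple $(x,m,I)$ such that $I$ has length at most $\varepsilon$ and $g$ lies in the domain of the selection, take the set $x+\widehat U(h)$, where $h$ is the selected tuple. Let $G_\varepsilon$ be the union of these open sets.

The set $G_\varepsilon$ is dense. Indeed, every non-empty open set contains a non-empty open $O'$ with $\operatorname{diam}g(Q(O'\cap E))\le\varepsilon/2$, and any $x\in D\cap O'$ occurs in one of the above triples.

Each selected set is invariant under $H(g)^\perp$. So if $p\in\bigcap_nG_{1/n}$ and $v\in H(g)^\perp$, both $p$ and $p+v$ belong to $\Omega_g$, and $\psi_g$ has the same value at them. This proves (4).

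*Step 4. There is a subspace $F\subset E^*$ of at most countable dimension such that, for every subspace $G\subset E^*$ of at most countable dimension,*

$$(H(g)+F)\cap(G+F)=F\quad\text{for a.e. } g\in Z. \tag{5}$$

Let $H_n(g):=\operatorname{span}\{\eta_1(g),\dots,\eta_n(g)\}$. For a subspace $A\subset E^*$, put
$$d_{n,A}(g):=\dim\big((H_n(g)+A)/A\big).$$
If $A$ is finite-dimensional, this function is Borel, because linear dependence of finitely many functionals is a weak\* closed condition.

Fix a countable base of non-empty open subsets of $Z$. Consider the triples $(n,d,O)$, with $O$ in the base, for which some finite-dimensional $A$ satisfies $d_{n,A}\le d$ a.e. on $O$. Choose one such $A$ for each triple, and let $F$ be the sum of the chosen spaces.

Now fix $G$, $n$ and a non-empty open set $O_0\subset Z$. Among the above triples $(n,d,O)$ with $O\subset O_0$, take one with $d$ least. Then $d_{n,F}\le d$ a.e. on $O$. By minimality and (C2), $d_{n,A}\ge d$ a.e. on $O$ for each finite-dimensional $A$. Since $F+G$ is the union of an increasing sequence of such spaces, $d_{n,F+G}\ge d$ a.e. on $O$.

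Therefore $H_n(g)\cap(F+G)\subset F$ a.e. on $O$. As $O_0$ was arbitrary, this holds a.e. on a dense open set, hence a.e. on $Z$. Intersecting over $n$ gives (5).

*Step 5. For all $g\in Z$ and $v,w\in F^\perp$,*

$$\Delta_v\Delta_w\psi_g=0\ \text{ a.e.},\qquad\text{that is,}\qquad\Delta_{v+w}\psi_g=\Delta_v\psi_g+\Delta_w\psi_g\ \text{ a.e.} \tag{6}$$

Apply Step 4 with $G=H(g)$, and choose $g'$ such that the equality in (5) holds at both $g'$ and $g+g'$. Linear forms on two subspaces which agree on the intersection have a common extension. So there are $v'\in H(g')^\perp$ and $w'\in H(g+g')^\perp$ which agree on $H(g)$ with $v$ and $w$, respectively. By (4),

$$\Delta_v\Delta_w\psi_g=\Delta_{v'}\Delta_{w'}\psi_g=\Delta_{v'}\Delta_{w'}\psi_{g+g'}-\Delta_{w'}\Delta_{v'}\psi_{g'}=0\quad\text{a.e.}$$

*Step 6. Finitely many functions describe all the increments near $0$.*

Given $g$, use (Q3) to choose $h\in(E^*)^N$ and $M$ such that $|\psi_g|\le M$ a.e. on $\widehat U(h)$. Let $v\in F^\perp$, and let $t>0$ be rational with $tq_h(v)<1/2$. By (6), $t|\Delta_v\psi_g|=|\Delta_{tv}\psi_g|\le2M$ a.e. on $\widehat U(2h)$. Hence

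$$|\Delta_v\psi_g|\le4Mq_h(v)\quad\text{a.e. on }\widehat U(2h). \tag{7}$$

By (6) and (7), the restriction of $\Delta_v\psi_g$ to $\widehat U(2h)$, taken up to equality a.e., is $\mathbb R$-linear in $v\in F^\perp$ and depends only on $(h_j(v))_{j\le N}$.

Call *germ* the class of an a.e. defined function modulo those which vanish a.e. on some neighbourhood of $0$. Let $\beta(g,v)$ be the germ of $\Delta_v\psi_g$. Then $\beta$ is bilinear on $Z\times F^\perp$, and every $\beta(g,\cdot)$ has rank at most $N$.

Choose $g_0$ of maximal rank $s$, possibly $s=0$, and let $h^0$ be its tuple in (7). Choose $v_1,\dots,v_s\in F^\perp$ such that the functions

$$\lambda_i:=\Delta_{v_i}\psi_{g_0}$$

have linearly independent germs. After scaling the $v_i$, we have $|\lambda_i|\le1$ a.e. on $\widehat U(2h^0)$. The $\lambda_i$ are defined and continuous on a common dense $G_\delta$ set $\Omega$. By (6), $\Delta_v\lambda_i=0$ a.e. for $v\in F^\perp$.

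From now on we enlarge $F$ by the entries of $h^0$. This preserves (6) and the invariance of the $\lambda_i$, and makes $\beta(g_0,\cdot)$ vanish on $F^\perp$. Lemma 2.3 gives

$$\beta(g,v)\in\operatorname{span}\{\text{germs of }\lambda_1,\dots,\lambda_s\}\quad\text{for all } g\in Z,\ v\in F^\perp. \tag{8}$$

*Step 7. A family of closed relations.*

Let $\widehat U(2h^0)\supset V_1\supset V_2\supset\cdots$ be a base of open neighbourhoods of $0$ for the topology of pointwise convergence on $F$. Note that $V_n+F^\perp=V_n$. Define the absolutely convex sets

$$\Gamma_n:=\Big\{(g,k)\in nB_Z\times(nB_{E^*})^s:\ \Big|\psi_g-\sum_i\lambda_ik_i\Big|\le n\ \text{ a.e. on } V_n\Big\}.$$

We prove three claims.

*(A) The projections of the $\Gamma_n$ cover $Z$.* Fix $g$, with $h$ as in (7). The coefficients in (8) are linear in $v\in F^\perp$ and vanish when $q_h(v)=0$. So they are given by functionals $k_1,\dots,k_s\in\operatorname{span}\{h_j\}$.

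There is an open neighbourhood $O\subset\widehat U(2h)\cap V_1$ of $0$ such that

$$\Delta_v\psi_g=\sum_ik_i(v)\lambda_i\quad\text{a.e. on } O,\ \text{ for each } v\in F^\perp.$$

One neighbourhood serves all $v$ because, on $\widehat U(2h)$, both sides depend linearly on $(h_j(v))_j$, so that finitely many $v$ suffice.

The function $\chi:=\psi_g-\sum_i\lambda_ik_i$ satisfies $|\chi|\le c$ a.e. on $O$ for some $c$, and $\Delta_v\chi=0$ a.e. on $O$. Thus $|\chi|\le c$ a.e. on each $O+v$, and by (C1) on $O+F^\perp$.

This last set contains some $V_n$. Indeed, $O$ contains all the forms which are small enough on a certain finite-dimensional space $A\subset E^*$. If $p$ is small enough on $A\cap F$, then $p|_F$ extends to such a form. So $(g,k)\in\Gamma_n$ for large $n$.

*(B) If $(g,k)\in\Gamma_n$ and $\psi_g$ is bounded above, then $k\in F^s$.* Let $v\in F^\perp$. By (6), $\psi_g(p+jv)=\psi_g(p)+j\Delta_v\psi_g(p)$ for a.e. $p$ and all $j\in\mathbb Z$. Hence $\Delta_v\psi_g=0$ a.e. With $\chi$ defined as above, it follows that

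$$\chi(p+jv)=\chi(p)-j\sum_ik_i(v)\lambda_i(p)\quad\text{a.e.}$$

Since $|\chi|\le n$ a.e. on $V_n$, we get $\sum_ik_i(v)\lambda_i=0$ a.e. on $V_n$. Independence of the germs gives $k_i(v)=0$. As $v\in F^\perp$ was arbitrary, $k_i\in F$.

*(C) $\Gamma_n$ is closed for the norm topology in $g$ and the weak\* topology in $k$.* Let $(g,k)\notin\Gamma_n$ satisfy the norm bounds. There are $p\in V_n\cap\Omega\cap\Omega_g$ and $\varepsilon>0$ such that, with $c_i:=\lambda_i(p)$,

$$\Big|\psi_g(p)-\sum_ic_ik_i(p)\Big|>n+\varepsilon\sum_i|k_i(p)|.$$

Choose an open set $O\subset V_n$ containing $p$ such that $|\lambda_i-c_i|\le\varepsilon$ on $O\cap\Omega$. By the definition of $\psi_g(p)$, there are $x\in O\cap E$ and $y\in Q(x)$ with

$$\Big|\langle y,g\rangle-\sum_ic_ik_i(x)\Big|>n+\varepsilon\sum_i|k_i(x)|. \tag{9}$$

For fixed $x$, $y$, $c_i$ and $\varepsilon$, inequality (9) defines a neighbourhood of $(g,k)$. Every $(g',k')\in\Gamma_n$ satisfies $|\psi_{g'}-\sum_ic_ik_i'|\le n+\varepsilon\sum_i|k_i'|$ a.e. on $O$. By (3), applied to $\pm g'$, it lies outside this neighbourhood.

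*Step 8. The operators.*

By (A), (C) and (C3), the projections of the $\Gamma_n$ are closed absolutely convex sets covering $Z$. Fix $n$ such that the projection of $\Gamma_n$ is a neighbourhood of $0$.

The set $\Gamma_n$ is closed, bounded and absolutely convex in the Banach space $Z\times(E^*)^s$. Hence its linear span, normed by the gauge of $\Gamma_n$, is a Banach space. The first projection maps this space boundedly onto $Z$. By (B), its kernel is contained in $\{0\}\times F^s$. Being a Banach space of at most countable dimension, the kernel is finite-dimensional.

The projection therefore has a bounded linear right inverse $g\mapsto(g,T_1g,\dots,T_sg)$. The operators $T_i:Z\to E^*$ are bounded, and for some constant $c$,

$$|\psi_g|\le c\|g\|+\sum_i|T_ig|\quad\text{a.e. on } V_n.$$

By (3) and (Q1), we have $|r_g(x)|\le c\|g\|+\sum_i|(T_ig)(x)|$ at all points of continuity of $r$ in $V_n\cap U(2h^*)$.

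It remains to arrange (ii). The set $Z_1:=\{g\in Z:\ r_g\le1\text{ on }E\}$ is closed and convex. By (Q2) and (B), $T_i(Z_1)\subset F$. By Baire's theorem in $Z_1$, there is a finite-dimensional $F'\subset F$ such that all the $T_i$ map some non-empty relatively open subset of $Z_1$ into $F'$. By convexity and linearity, $T_i(Z_1)\subset F'$.

Let $\Pi$ be a bounded projection of $E^*$ onto $F'$, and replace $T_i$ by $T_i-\Pi T_i$. Then (ii) holds. On a suitable weak neighbourhood of $0$, the removed terms satisfy $|(\Pi T_ig)(x)|\le\|g\|$ for all $g$. So (i) holds after shrinking the neighbourhood, taking $m$ large and padding the tuples with zeros. $\square$

### 4.2. The general case

**Proof of Theorem 4.2.** Consider the pairs $\sigma=(E_0,Z)$ of closed separable subspaces $E_0\subset E$ and $Z\subset Y^*$, directed by inclusion. Call $\sigma$ *$m$-good* if there are $h^\sigma\in(mB_{E_0^*})^m$ and operators $T_1^\sigma,\dots,T_m^\sigma:Z\to E_0^*$ of norm at most $m$ which satisfy (i) and (ii) of Theorem 4.2 for $x\in E_0$ and $g\in Z$.

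By Proposition 4.3, applied to $x\mapsto r(x)|_Z$, every pair is $m$-good for some $m$. Being $m$-good passes to smaller pairs, and every sequence of pairs has an upper bound. So a single $m$ works for all pairs.

Along an ultrafilter containing the tails of the directed set, define
$$h_j(x):=\lim_\sigma h_j^\sigma(x),\qquad (T_ig)(x):=\lim_\sigma(T_i^\sigma g)(x).$$
These are bounded functionals and operators. If $x\in U(h)$, then $q_{h^\sigma}(x)<1$ on a member of the ultrafilter. Hence (i) and (ii) pass to the limit. $\square$

One more ingredient is needed for Theorem 4.1. It is a $\Delta$-system argument in the spirit of [10].

**Proposition 4.4.** *Let $C$ be a non-empty, closed, convex, weakly locally compact subset of a reflexive space $E$. Assume that $r:E\to C$ is the identity on $C$, and that its restriction to each ball is weak-to-weak continuous at the points of $C$ in that ball. Then $C$ is separable.*

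**Proof.** We may assume that $0\in C$. Choose $h$ with $C\cap U(h)$ bounded. If $C$ is not separable, neither is $C\cap U(h)$. Theorem 2.2, applied to the closure of this set, yields uncountably many disjoint non-empty sets $W_\alpha\subset C\cap U(h)$ which are weakly open in $C$. Pick $x_\alpha\in W_\alpha$ and $\rho>\sup_\alpha\|x_\alpha\|$.

Every reflexive space has a biorthogonal system $(e_\gamma,e_\gamma^*)$ whose two families span norm dense subspaces of $E$ and $E^*$ (a shrinking Markushevich basis, see [15]). On bounded sets, the $e_\gamma^*$ generate the weak topology. So there are tuples $h^\alpha$ of finite combinations of the $e_\gamma^*$ such that

$$r\big((x_\alpha+U(h^\alpha))\cap3\rho B_E\big)\subset W_\alpha.$$

Choose a finite rational combination $u_\alpha$ of the $e_\gamma$ with $u_\alpha\in x_\alpha+U(h^\alpha)$ and $\|u_\alpha\|<\rho$. Let $J_\alpha$ be the finite set of indices occurring in $u_\alpha$ or $h^\alpha$.

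By the $\Delta$-system lemma, after passing to an uncountable subfamily, any two of the $J_\alpha$ have the same intersection $J$. We may also assume that all the $u_\alpha$ have the same part $u$ supported on $J$. Along any sequence of distinct indices, $u_\alpha\to u$ weakly, so $\|u\|\le\rho$.

For $\alpha\ne\alpha'$, the point $z:=u_\alpha+u_{\alpha'}-u$ lies in $3\rho B_E$. It satisfies $h^\alpha(z)=h^\alpha(u_\alpha)$ and $h^{\alpha'}(z)=h^{\alpha'}(u_{\alpha'})$. Thus $r(z)\in W_\alpha\cap W_{\alpha'}$, a contradiction. $\square$

**Proof of Theorem 4.1.** The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are clear. For the others, translate $X$ so that $0\in X$.

(a)$\Rightarrow$(d). Let $r$ be any selection of a consistent map. Then $r(E)=X$, and $r$ is the identity on $X$ and weak-to-weak continuous at each point of $X$. Apply Theorem 4.2 and put $S_i:=T_i^*:E\to E$. By (ii), every $g\in b(X)$ vanishes on the range of $S_i$, so $S_i(E)\subset L$. The right side of (i) is the support function of the weakly compact convex set $mB_E+\sum_i[-1,1]S_ix$. Therefore

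$$x\in mB_E+\sum_{i=1}^m[-1,1]\,S_ix\quad\text{for all } x\in X\cap U(h). \tag{10}$$

Let $L_0:=\{x\in L:\ q_h(x)=0\}$. For $x\in L_0$, apply (10) to $tx$, divide by $t$ and let $t\to\infty$. This gives $x\in\operatorname{span}\{S_1x,\dots,S_mx\}$.

Consider the bilinear map $\beta(x,a):=a_0x-\sum_{i\ge1}a_iS_ix$ on $L_0\times\mathbb R^{m+1}$. Choose $x_0$ for which $\beta(x_0,\cdot)$ has maximal rank, and then $a$ with $a_0=1$ and $\beta(x_0,a)=0$. Put $S:=\sum_{i\ge1}a_iS_i$. By Lemma 2.3, the restriction of $\mathrm{Id}-S$ to $L_0$ has finite rank.

Hence $L_1:=\ker(\mathrm{Id}-S)$ is a closed subspace of finite codimension in $L$. If $\Pi$ is a bounded projection of $L$ onto $L_1$, then $\Pi S$ is a bounded projection of $E$ onto $L_1$. Thus $L_1$ is complemented in $E$, and so is $L$.

Let $\pi$ be a bounded projection on $E$ with kernel $L$, and put $C:=\pi(X)=X\cap\pi(E)$. The natural isomorphism of $\pi(E)$ onto $E/L$ carries $C$ onto $X/L$. Applying $\pi$ to (10) gives $C\cap U(h)\subset m\pi(B_E)$, so $C$ is weakly locally compact. Proposition 4.4, applied to $\pi\circ r$, shows that $C$ is separable.

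(d)$\Rightarrow$(c). Define $\pi$ and $C$ as above, so that $X=L+C$. Choose $h$ with $C\cap U(h)$ bounded. Take a sequence $(g_j)$ in $E^*$ which contains the entries of $h$ and separates the points of $C$, and define $\Phi:E\to\mathbb R^{\mathbb N}$ by $\Phi(x):=(g_j(x))_j$.

The map $\Phi|_C$ is injective and weakly continuous. It is proper, because the sets $\{x\in C:\ q_h(x)\le t\}$ are weakly compact. Hence it is a homeomorphism of $(C,\text{weak})$ onto a closed subset of $\mathbb R^{\mathbb N}$. By Theorem 2.1, its inverse extends to a continuous map $e:\mathbb R^{\mathbb N}\to(C,\text{weak})$. Then

$$r(x):=x-\pi x+e(\Phi(\pi x))$$

is a weak-to-weak continuous retraction of $E$ onto $X$. $\square$

## 5. Applications

### 5.1. Feasible sets of variational inequalities and games

**Corollary 5.1.** *Let $X$ be a closed convex subset of a reflexive space, containing no line. Assume that $X$ contains the rays $x_0+\mathbb R_+v_n$, where $(v_n)$ is a weakly null sequence of unit vectors. Then $X$ admits no consistent map. For $1<p<\infty$, this applies to:*

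(i) *the positive cones of $\ell_p$ and $L^p(0,1)$;*

(ii) *every non-empty obstacle set $\{u\in W_0^{1,p}(D):\ u\ge\varphi\}$, where $D\subset\mathbb R^d$ is non-empty, open and bounded and $\varphi:D\to\mathbb R$ is measurable.*

**Proof.** Here $L(X)=\{0\}$. For each $t>0$, every weak neighbourhood of $x_0$ contains $x_0+tv_n$ for large $n$. So $X$ is not weakly locally compact, and Theorem 4.1 applies. The sets in (i) and (ii) contain no line, and one can take for $v_n$ non-negative unit vectors with disjoint supports. $\square$

On these sets, Theorems 3.4, 4.1 and 5.2 of [2] cannot be applied in the weak topology with any $P$ that fixes the points of $X$.

**Corollary 5.2.** *Let $E$ be a reflexive Banach space.*

(i) *Every closed subspace of $E$ admits a consistent map if, and only if, $E$ is isomorphic to a Hilbert space.*

(ii) *Every closed convex cone of $E$ admits a consistent map if, and only if, $E$ is finite-dimensional.*

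**Proof.** By Theorem 4.1, a closed subspace admits a consistent map exactly when it is complemented. All closed subspaces are complemented exactly when $E$ is isomorphic to a Hilbert space [18]. This proves (i).

In finite dimension, condition (d) always holds. In infinite dimension, take a normalized basic sequence, which is weakly null by reflexivity. The closed convex cone it generates contains no line, so Corollary 5.1 applies. $\square$

Theorem 4.2 also gives an obstruction without reflexivity.

**Corollary 5.3.** *If the positive cone of a Banach lattice $E$ admits a consistent map, then the norm of $E$ is equivalent to $x\mapsto\phi(|x|)$ for some positive $\phi\in E^*$. In particular, the positive cones of $c_0$, $C[0,1]$ and $L^\infty(0,1)$ admit none.*

**Proof.** Apply Theorem 4.2 to a selection of the map. The barrier cone of $E_+$ spans $E^*$, so all the $T_i$ vanish. Hence $\|x\|\le m$ on $E_+\cap U(h)$. By homogeneity, $\|x\|\le m\phi(x)$ on $E_+$, where $\phi$ is the sum of the lattice moduli of the $h_j$. This gives the equivalence of norms. Each of the three listed spaces contains, for every $n$, a family of $n$ positive unit vectors whose sum has norm one. This would force $\|\phi\|\ge n/m$ for all $n$. $\square$

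**Remark 5.4.** For a generalized Nash game with closed convex strategy sets $C_1,\dots,C_p$ in Banach spaces, the map $P$ of [2, Section 5.2] may couple the players. This freedom does not help. If $P$ is consistent for $\prod_\nu C_\nu$, then freezing the rivals at feasible strategies and taking the $\nu$-th component gives a consistent map for $C_\nu$. A single player with a strategy set as in Corollary 5.1 therefore excludes every consistent $P$. $\square$

### 5.2. Existence of $P$-solutions under a weaker hypothesis

Theorem 3.1 evaluates $P$ only on a compact set. This leaves room to weaken assumption 5 for separable feasible sets.

**Theorem 5.5.** *Let $X$ be a non-empty closed convex subset of a reflexive space $E$.*

(i) *If $X$ is separable, there is a retraction $r:E\to X$ whose restrictions to bounded sets are weak-to-weak continuous, such that for $P=\{r\}$ every pair $(f,K)$ satisfying assumptions 1–4 of Theorem 3.1 in the weak topology has a $P$-solution.*

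(ii) *If $X$ is weakly locally compact and not separable, no retraction onto $X$ is weak-to-weak continuous on all bounded sets.*

**Proof.** Part (ii) follows from Proposition 4.4.

For (i), assume that $0\in X$ and put $X_n:=X\cap nB_E$. Starting from $r_0=0$, we construct weak-to-weak continuous retractions $r_n:E\to X_n$ with $r_{n+1}=r_n$ on $nB_E$.

Given $r_n$, let $\zeta$ be equal to $r_n$ on $nB_E$ and to the identity on $X_{n+1}$. This map is well defined and weak-to-weak continuous on the weakly compact set $nB_E\cup X_{n+1}$. Take $\Phi$ and $e$ as in the proof of (d)$\Rightarrow$(c), for $C=X_{n+1}$. A continuous real function on a compact subset of a completely regular space extends continuously to the whole space. So $\Phi\circ\zeta$ extends to a weakly continuous map $E\to\mathbb R^{\mathbb N}$, and composing with $e$ gives $r_{n+1}$.

Define $r:=r_n$ on $nB_E$. Under assumption 4, $K(X)\subset nB_E$ for some $n$. Theorem 3.1, applied with $r_n$, gives a solution $\hat x=r_n(\hat z)$ with $\hat z\in K(\hat x)\subset nB_E$. Thus $\hat x=r(\hat z)$, and $\hat x$ is a $P$-solution. $\square$

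When $E$ itself is separable, a retraction which is weakly continuous on bounded sets can also be obtained from [7], since the topology of compact convergence is then stratifiable (see [5]).
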